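# False modes from few data: a sharp Gaussian threshold and a universal lower bound for hierarchical Bayesian models with generalized gamma hyperpriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionally Gaussian models with a generalized gamma hyperprior of exponent $r<1$ lead to a non-convex maximum a posteriori (MAP) problem. We ask how many data $m$ are needed before every posterior mode is close to a signal in $\mathbb R^n$ with $s$ spikes of nearly equal size. Let $r_+=\max(r,0)$. For Gaussian forward maps and a common scale hyperparameter, in the limit $n/m\to\infty$, $s\log(en/s)/m\to0$, we prove a sharp transition at
$$m=K_r\,s\,(n/m)^{1-r_+}\log(n/m),$$
with an explicit constant $K_r$. For the inverse gamma hyperprior, this is $m\sim\frac14\sqrt{sn\log(n/s)}$. Below the transition, for any deterministic hyperparameters, some such signal has a mode that misses all of its spikes, even with exact data. Above it, with suitable hyperparameters and vanishing relative noise, all critical points have vanishing relative error. We also prove that no forward map can improve the right-hand side by more than a constant multiple of the logarithm.

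Calvetti, Pragliola, Somersalo and Strang [2] studied sparsity promoting priors whose variances follow a generalized gamma distribution, and computed the MAP estimate by the iterative alternating sequential (IAS) algorithm. For $r<1$, they proved that the objective is convex in a box, and proposed adjusting the hyperparameters so that the box contains the unknown [2, Theorem 4.1 and Remark 4.3]. The purpose of convexity is to make the outcome independent of the initial point. For reconstruction a weaker property suffices, namely that all modes are accurate. This article determines how far the guarantee can be extended in this direction, for signals with spikes of nearly equal size.

For the convex gamma model, $r=1$, error bounds are given in [16], and $\ell^1$ minimization needs only of the order of $s\log(en/s)$ data [3]. Global minimizers of $\ell^p$ penalties with $p<1$ do as well [15]. For reweighted least squares with $p<1$, there are local convergence results and conditional error bounds [5, 10]. Loh and Wainwright [11] show, under a side constraint, that all stationary points are accurate for a class of non-convex penalties with a corner at the origin. The penalties considered here are smooth and lie outside that class. On the negative side, Zhang, Wainwright and Jordan [21] construct one special matrix for which separable penalties have bad local minimizers. Spurious modes also motivated the hybrid solvers of [1]. To our knowledge, the literature contains neither a sharp threshold for the present models nor a lower bound valid for every forward map.

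Theorem 3.3 shows that false modes occur for every forward map and all admissible hyperparameters when $m$ is below a constant multiple of $s^{1/(2-r_+)}n^{(1-r_+)/(2-r_+)}$. For $r<0$, excluding them thus takes of the order of $\sqrt n$ data even for one spike. Theorems 4.2 and 4.4 locate the Gaussian transition, including its constant. These results concern guarantees valid for all initial points. They do not say that a particular initialization, or a scheme that changes the hyperprior during the iteration, will fail.

Section 1 sets up the model, and Section 2 collects properties of the penalty. False modes are constructed in Section 3, and Section 4 treats Gaussian forward maps.

## 1. Hierarchical Bayesian models

Let $b\in\mathbb R^m$ be an observation of $\mathsf Ax$, $x\in\mathbb R^n$, in white Gaussian noise. Suppose that $x_j\sim\mathcal N(0,\theta_j)$, where the $\theta_j$ are independent generalized gamma variables with parameters $(r,\beta,\vartheta_j)$. Up to a constant, the negative logarithm of the posterior is
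$$\frac12\|\mathsf Ax-b\|^2+\sum_{j=1}^n\Big\{\frac{x_j^2}{2\theta_j}-\eta\log\frac{\theta_j}{\vartheta_j}+\Big(\frac{\theta_j}{\vartheta_j}\Big)^r\Big\},\qquad \eta=r\beta-\frac32. \tag{1}$$
We work in the locally convex range of [2]: either $0<r<1$ and $\eta>0$, or $r<0$ and $\beta>0$. The exponent $r$ is fixed, and we write
$$p=\frac{2r_+}{1+r_+}\in[0,1),\qquad N=\frac nm .$$

### 1.1. Scaling

Put $\xi_0=(\eta/r)^{1/r}$ and $\sigma_j^2=2|\eta|\xi_0\vartheta_j$, and let $z_j=x_j/\sigma_j$. The minimizer of (1) with respect to $\theta_j$ is $\xi_0\vartheta_jw(z_j)$, where $w(t)\ge1$ solves
$$w\,|w^r-1|=t^2. \tag{2}$$
The derivative of the minimized penalty with respect to $z_j$ is $2|\eta|z_j/w(z_j)$. After division by $2|\eta|$ and removal of a constant, the objective therefore becomes
$$F(z)=\frac1{2\lambda}\|\mathsf Bz-d\|^2+\sum_{j=1}^nf(z_j),\qquad f(t)=\int_0^t\frac{t'}{w(t')}\,dt'. \tag{3}$$
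Here $\mathsf B=\mathsf A\,\mathrm{diag}(\sigma_j)/c_0$, $d=b/c_0$ and $\lambda=2|\eta|/c_0^2$, with any normalizing constant $c_0>0$. The local minimizers of $F$ correspond to the posterior modes [2, Lemma 3.3].

The function $f$ depends only on $r$. A statement that holds for all $\mathsf B$, all $\lambda$ and all signal amplitudes therefore covers every choice of $\beta$, $\vartheta$ and the noise covariance. Amplitudes are always measured in the scaled variable $z$.

### 1.2. IAS algorithm

In these variables, one step of exact IAS is
$$z^{k+1}=\operatorname{argmin}_z\Big\{\frac1\lambda\|\mathsf Bz-d\|^2+\sum_j\frac{z_j^2}{w(z^k_j)}\Big\}. \tag{4}$$
This map is continuous, and its fixed points are the critical points of $F$. Being an alternating minimization of (1), it strictly decreases $F$ at every other point. Since $F$ is coercive, the iterates are bounded and all their accumulation points are critical. If all critical points are accurate, IAS is thus accurate from every initial point. Conversely, one inaccurate local minimizer rules out such a guarantee.

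## 2. Properties of the penalty

Define
$$\kappa=(1-r)^{-1/r},\qquad \mu^2=|r|(1-r)^{1/r-1},\qquad K_r=\frac{\mu^2}2(1-r_+)^{1-r_+}(1+r_+)^{1+r_+}, \tag{5}$$
and let $\rho>0$ solve $w(\rho)=\kappa$. This is the convexity radius of [2] in our units. For $\ell>0$, set
$$H(\ell)=\min_{t\ge\rho}\{f'(t)+\ell t\}.$$

**Lemma 2.1.** *The function $f$ is smooth and even, and it has the following properties.*

*(a) $f''\le1$, $|f'(t)|\le|t|$ and $tf'(t)\le2f(t)$. Moreover, $tf'(t)$ increases with $|t|$.*

*(b) $f'$ increases strictly on $[0,\rho]$ and decreases on $[\rho,\infty)$, with $f'(\rho)=\mu<1$. As $t\to\infty$, $f'(t)\sim t^{p-1}$.*

*(c) As $\ell\to0$, $H(\ell)^2\sim(2\mu^2/K_r)\,\ell^{1-r_+}$.*

**Proof:** The left side of (2) has positive derivative on $[1,\infty)$. Hence $w$ is smooth, even and increasing in $|t|$, with $w=1+O(t^2)$ at the origin and $w\sim|t|^{2-p}$ at infinity. Part (a) follows from $f'=t/w$ and $tf'=|w^r-1|$.

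For (b), note that $(f')^2=|w^r-1|/w<1$. As a function of $w$, this expression increases up to $w=\kappa$, where it equals $\mu^2$, and then decreases.

For (c), the minimizing $t$ tends to infinity as $\ell\to0$, so $f'(t)$ may be replaced by $t^{p-1}$ with relative error $o(1)$. The minimum of $t^{p-1}+\ell t$ is attained at $t^{2-p}=(1-p)/\ell$. Its square equals $4\ell^{1-r_+}(1-r_+)^{r_+-1}(1+r_+)^{-1-r_+}$. □

Let $\mathsf P$ denote the orthogonal projector onto the row space of $\mathsf B$, so that $\operatorname{trace}\mathsf P\le m$.

**Remark 2.2.** The convexity box itself is of little use when $m\ll n$. Let $d=\mathsf Bz^*$, and let $z$ be a critical point with $\|z\|_\infty\le\rho$. Then $z$ solves (4) with weights in $[1,\kappa]$, and comparison with $\mathsf Pz^*$ gives $\|z\|^2\le\kappa\|\mathsf Pz^*\|^2$. On average over the positions and signs of the spikes, the right side is at most $\kappa\|z^*\|^2/N$.

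## 3. False modes

**Definition 3.1.** Fix $s$ and $\tau>0$. A vector $v$ is *flat* if it has exactly $s$ nonzero entries, each equal to $\pm\tau$. We denote its support by $S$. A signal $z^*$ is *$\varepsilon$-close* to $v$ if it is supported in $S$ and $\|z^*-v\|_1\le\varepsilon s\tau$. We say that $v$ has an *$\varepsilon$-false mode* if, for some $\varepsilon$-close $z^*$, the function $F$ with exact data $d=\mathsf Bz^*$ has a local minimizer $z$ such that
$$|z_j|\le\min(\rho,\varepsilon\tau)\quad\text{for all }j\in S.$$

Such a mode satisfies $\|z-z^*\|\ge(1-2\varepsilon)\|v\|$.

We obtain false modes from global minimizers of a modified objective. Off the support, we cut off the hump of $f'$ by a line so steep that no minimizer can lie on it. This lowers the maximal slope of the penalty from $\mu$ to $H(\ell)$. The fact that minimizers avoid strongly concave parts of a penalty is known [13], and it underlies the exact relaxations of the $\ell^0$ penalty [17, 4]. On the support, we continue $f$ linearly and absorb the excess into the signal, in the spirit of Ekeland's principle [8].

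Let $0<t_0<\rho$, let $\ell>0$ satisfy $H=H(\ell)<\mu$, and let
$$J=\{j:\ \mathsf P_{jj}<\ell/(1+\ell)\}.$$
The line $H-\ell t$ meets the graph of $f'$ at one point $t_1\in(0,\rho)$, and at a point $t_2>\rho$ where the minimum defining $H$ is attained. Define even functions $g_j$ by $g_j(0)=0$ and, for $t\ge0$,
$$g_j'(t)=\begin{cases}f'(\min(t,t_0)),& j\in S,\\ H-\ell t,& j\in J\setminus S\text{ and }t_1\le t\le t_2,\\ f'(t),&\text{otherwise.}\end{cases}$$
Each $g_j$ is $C^1$, coercive, 1-Lipschitz and increasing in $|t|$, and it satisfies
$$g_j(t+h)\le g_j(t)+g_j'(t)h+h^2/2. \tag{6}$$
For $j\in J\setminus S$, it is $H$-Lipschitz. The modified objective is
$$G(\zeta)=\frac1{2\lambda}\|\mathsf B(\zeta-v)\|^2+\sum_jg_j(\zeta_j).$$

**Lemma 3.2.** *Let $\zeta$ minimize $G$. There is a signal $z^*$ supported in $S$, with*
$$\|z^*-v\|_1=\sum_{j\in S}(|\zeta_j|-t_0)_+\le\frac{\min G}{f'(t_0)},$$
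*such that $F$ with data $\mathsf Bz^*$ has a local minimizer $z$ satisfying $|z_j|\le t_0$ on $S$.*

**Proof:** Suppose that $t_1\le|\zeta_j|\le t_2$ for some $j\in J\setminus S$. Choose a nonzero multiple $h$ of $e_j-\mathsf Pe_j$ such that $\zeta_j+h_j$ stays in the same interval $\pm[t_1,t_2]$. Then $\mathsf Bh=0$, and
$$\sum_{i\ne j}h_i^2=\frac{\mathsf P_{jj}}{1-\mathsf P_{jj}}h_j^2<\ell h_j^2 .$$
Since $\nabla G(\zeta)=0$, inequality (6) gives
$$G(\zeta+h)-G(\zeta)\le-\frac\ell2h_j^2+\frac12\sum_{i\ne j}h_i^2<0,$$
a contradiction. Hence, for every $j\notin S$, the difference $g_j-f$ is constant near $\zeta_j$.

Let $z_j$ be the point of $[-t_0,t_0]$ nearest to $\zeta_j$ for $j\in S$, and let $z_j=\zeta_j$ otherwise. Put $a=\zeta-z$ and $z^*=v-a$. For $j\in S$ and $|t|<\rho$, the convexity of $f$ on $(-\rho,\rho)$ gives
$$g_j(t+a_j)\le g_j(t)+f'(t_0)|a_j|\le f(t)+f'(t_0)|a_j|,$$
with equality at $t=z_j$. Therefore, for some constant $C$ and all $z'$ near $z$,
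$$F(z')+C\ge G(z'+a)\ge G(\zeta)=F(z)+C .$$
Finally, $f'(t_0)\|a\|_1\le\sum_{j\in S}g_j(\zeta_j)\le G(\zeta)$. □

We have $G(\mathsf Pv)\le\|\mathsf Pv\|^2/2$ and $f'(t_0)\ge t_0/\kappa$. The signal in the lemma thus always satisfies
$$\|z^*-v\|_1\le\frac{\kappa\|\mathsf Pv\|^2}{2t_0}. \tag{7}$$

**Theorem 3.3.** *For each $\varepsilon\in(0,1/2)$ there is a constant $c=c(r,\varepsilon)>0$ with the following property. Let $1\le s\le n$ and*
$$m\le c\,s\,(n/m)^{1-r_+}.$$
*Then, for every $\mathsf B\in\mathbb R^{m\times n}$ and all $\lambda,\tau>0$, at least a fraction $1-\varepsilon$ of the flat vectors have an $\varepsilon$-false mode.*

**Proof:** The hypothesis implies $N^{2-r_+}\ge1/c$, so $N$ is large when $c$ is small. Fix a small $\delta\in(0,1)$, and apply Lemma 3.2 with $t_0=\min(\rho/2,\varepsilon\tau)$ and $\ell=1/(\delta N)$. For small $c$, Lemma 2.1(c) gives $H<\mu$ and $H^2m/s\le C_rc/\delta$. The bound on the trace of $\mathsf P$ gives $|J^c|\le m(1+\ell)/\ell\le2\delta n$.

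Let $v$ be a uniformly random flat vector, so that $\mathsf E\,vv^{\mathsf T}=(s\tau^2/n)\mathsf I$. By Markov's inequality, it suffices to prove that $\mathsf E\|z^*-v\|_1\le\varepsilon^2s\tau$. If $t_0=\varepsilon\tau$, then (7) bounds this expectation by $\kappa s\tau/(2\varepsilon N)$, which is enough.

Now let $t_0=\rho/2$. Let $\mathsf P_J$ project onto the row space of the matrix obtained from $\mathsf B$ by replacing the columns outside $J$ by zero. The vector $\widetilde v=\mathsf P_Jv+v_{J^c}$ vanishes outside $J\cup S$ and satisfies $\mathsf B\widetilde v=\mathsf Bv$. The Lipschitz bounds for the $g_j$ yield
$$G(\widetilde v)\le(H\sqrt n+\sqrt s)\|\mathsf P_Jv\|+\tau|S\setminus J| .$$
Since $\mathsf E\|\mathsf P_Jv\|^2\le s\tau^2/N$, we obtain
$$\mathsf E\min G\le s\tau\big(\sqrt{C_rc/\delta}+N^{-1/2}+2\delta\big).$$
Choosing first $\delta$ and then $c$ small makes this at most $\varepsilon^2f'(\rho/2)s\tau$. □

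## 4. Gaussian forward maps

Suppose that $\mathsf A$ has independent, identically distributed, centered Gaussian entries, and that all $\vartheta_j$ are equal. We normalize (3) so that the entries of $\mathsf B$ are $\mathcal N(0,1/n)$. Throughout this section, we consider sequences of problems with
$$N\to\infty,\qquad s\log(en/s)=o(m). \tag{8}$$
The second condition means that there are far more data than $\ell^1$ minimization needs. Put
$$K=\frac{m}{sN^{1-r_+}\log N},\qquad\Lambda=\sqrt{\frac{2\log N}m}.$$
Then $s\Lambda^2\to0$, and Lemma 2.1(c) gives
$$\frac{H(\ell)^2}{s\Lambda^2}\sim\mu^2\frac K{K_r}\qquad\text{whenever }\ell\sim1/N. \tag{9}$$
The symbols $o$ and $O$ refer to deterministic bounds, uniform in all the vectors involved.

We use three standard results. Let $\Gamma$ be a matrix and $g,g'$ vectors, all with independent standard normal entries.

* If $\Gamma$ has size $k\times l$ with $k\ge l$, then its singular values are within $\sqrt l+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ [6].
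* For compact sets $X,Y$, continuous $\phi$ and $c\in\mathbb R$, Gordon's inequality [9], in the form given in [18], states that
$$\Pr\Big\{\min_{x\in X}\max_{y\in Y}\big(y^{\mathsf T}\Gamma x+\phi(x)\big)<c\Big\}\le2\Pr\Big\{\min_{x\in X}\max_{y\in Y}\big(\|x\|g^{\mathsf T}y+\|y\|g'^{\mathsf T}x+\phi(x)\big)\le c\Big\}.$$
* By Lévy's inequality, a 1-Lipschitz function on the unit sphere of $\mathbb R^m$ differs from its median by more than $\delta$ on a set of measure at most $Ce^{-cm\delta^2}$, with absolute constants $C,c>0$ [12].

The next lemma collects estimates of a known type. Part (iii) is a restricted eigenvalue bound as in [14], and part (iv) is the quotient property of [19]. We include the proof because we need the sharp constants.

**Lemma 4.1.** *Under (8), the following hold with probability tending to one.*

*(i) $\|\mathsf B\mathsf B^{\mathsf T}-\mathsf I\|=o(1)$.*

*(ii) $\sqrt N\|\mathsf Bh\|=(1+o(1))\|h\|$ for all $s$-sparse $h$.*

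*(iii) $\|h\|\le(1+o(1))(\sqrt N\|\mathsf Bh\|+\Lambda\|h\|_1)$ for all $h$.*

*(iv) For every set $S$ of $s$ indices and every $d\in\mathbb R^m$, there is an $h$ vanishing on $S$ with $\mathsf Bh=d$ and $\|h\|_1\le(1+o(1))\sqrt N\|d\|/\Lambda$.*

**Proof:** Write $\Gamma=\sqrt n\,\mathsf B$ and $t=\sqrt{2\log N}$. There are $e^{o(m)}$ sets of $s$ indices, so the singular value bound gives (i) and (ii).

For (iii), apply Gordon's inequality to $\min_{\|h\|=1}(\|\Gamma h\|+t\|h\|_1)$. The comparison quantity is at least $\|g\|-\|(|g'|-t)_+\|$. Here $\|g\|/\sqrt m\to1$ in probability, while
$$\mathsf E\|(|g'|-t)_+\|^2\le2ne^{-t^2/2}t^{-3}=o(m).$$

For (iv), apply the inequality to $\Gamma^{\mathsf T}$. Minimize over the unit sphere of $\mathbb R^m$, and maximize over the vectors with exactly $m$ nonzero entries, all outside $S$ and equal to $\pm1/m$. The comparison quantity is the mean of the $m$ largest $|g_j|$, $j\notin S$, minus $\|g'\|/\sqrt m$.

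For fixed $\delta\in(0,1)$, the number of $j\notin S$ with $|g_j|\ge(1-\delta)t$ is binomial, with mean much larger than $m$. Outside an event of probability $2e^{-m/2}$, this number is at least $m$ and $\|g'\|\le2\sqrt m$. A union bound now gives
$$\max_{j\notin S}|(\Gamma^{\mathsf T}y)_j|\ge(1-o(1))\,t\|y\|\quad\text{for all }S\text{ and }y.$$
This is (iv), by the duality between $\ell^1$ and $\ell^\infty$. □

### 4.1. Below the threshold

**Theorem 4.2.** *Assume (8) and $\limsup K<K_r$. Fix $\varepsilon\in(0,1/2)$, and let $\lambda,\tau>0$ be arbitrary deterministic sequences. Then, with probability tending to one, every flat vector has an $\varepsilon$-false mode.*

**Proof:** By Lemma 4.1(i) and (ii), $\|\mathsf Ph\|^2=(1+o(1))\|h\|^2/N$ for $s$-sparse $h$. In particular, there is a deterministic sequence $\ell\sim1/N$ for which $J$ contains every index, with probability tending to one. We define the $g_j$ with this $\ell$ and with $J=\{1,\dots,n\}$.

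If $\tau\le\sqrt N$, take $t_0=\min(\rho/2,\varepsilon\tau)$. Then (7) gives $\|z^*-v\|_1=o(s\tau)$, as required.

Let $\tau>\sqrt N$. By (9), we can fix $\mu_1$ and $t_0<\rho$ so that
$$\limsup\frac H{\Lambda\sqrt s}<\mu_1<f'(t_0).$$
Eventually $t_0\le\varepsilon\tau$. For a support $S$, consider the cost of explaining data $d$ without using $S$,
$$V(d)=\min_{\zeta_S=0}\Big\{\frac1{2\lambda}\|\mathsf B\zeta-d\|^2+\sum_{j\notin S}g_j(\zeta_j)\Big\}.$$
Scaling $\zeta$ shows that $V(td)\le V(d)$ for $0\le t\le1$. The functions $g_j$, $j\notin S$, are $H$-Lipschitz. Lemma 4.1(iv) therefore shows that $V$ is Lipschitz with constant $L=\mu_1\sqrt{sN}$.

We next use Milman's argument for Dvoretzky's theorem [12]. Both $V$ and the event (iv) for this $S$ depend only on the columns outside $S$. The span $E$ of the columns in $S$ is independent of them, and it is a uniformly distributed $s$-dimensional subspace. Put $R=\tau\sqrt{s/N}$, so that $LR=\mu_1s\tau$.

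Apply Lévy's inequality to a randomly rotated $\delta$-net of the unit sphere of $\mathbb R^s$. On the event (iv) for $S$, the oscillation of $V$ on the sphere of radius $R$ in $E$ is at most $4\delta LR$, except with conditional probability $C(3/\delta)^se^{-cm\delta^2}$. By (8) and a union bound, with probability tending to one the oscillation is $o(s\tau)$ for every $S$.

Let $M$ be the minimum of $V$ on that sphere. Since $\|\mathsf Bv\|=(1+o(1))R$, we have
$$V(\mathsf Bv)\le M+o(s\tau).$$
Monotonicity along rays and the Lipschitz bound give $V(d)\ge M-L(R-\|d\|)_+$ on $E$. For $u$ supported in $S$, flatness of $v$ implies $\|v-u\|\ge\|v\|-\|u\|_1/\sqrt s$. With Lemma 4.1(ii), this yields
$$V(\mathsf B(v-u))\ge M-\mu_1\|u\|_1-o(s\tau).$$

Now let $\zeta$ minimize $G$, and take $u=\zeta_S$. Then
$$V(\mathsf B(v-u))+\sum_{j\in S}g_j(u_j)=\min G\le V(\mathsf Bv).$$
Combining the last three displays, the signal of Lemma 3.2 satisfies
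$$f'(t_0)\|z^*-v\|_1\le\mu_1\|u\|_1+o(s\tau)\le\mu_1\|z^*-v\|_1+\mu_1st_0+o(s\tau).$$
Since $f'(t_0)>\mu_1$ and $t_0=o(\tau)$, we conclude that $\|z^*-v\|_1=o(s\tau)$. □

### 4.2. Above the threshold

For the converse, we compare the penalty with the minimax concave function of [20],
$$\psi_T(x)=\max_{0\le t\le|x|}(2Tt-t^2),\qquad\Psi_T(u)=\sum_j\psi_T(u_j).$$
It satisfies
$$T\min(|x|,T)\le\psi_T(x)\le T^2,\qquad\psi_{T'}\le(T'/T)\psi_T\quad\text{for }0\le T'\le T. \tag{10}$$

**Lemma 4.3.** *For $Q,L\ge0$ and $u\in\mathbb R^n$,*
$$\Big(\sqrt{Q^2+\|u\|^2}-L\|u\|_1\Big)_+^2\ge Q^2-\Psi_{LQ}(u).$$

**Proof:** Put $T=LQ$, $c_j=\min(|u_j|,T)$ and $\Delta=\sum_j(T-c_j)c_j$. Then
$$\Psi_T(u)=\|c\|^2+2\Delta,\qquad T\|u\|_1-\sum_jc_j|u_j|=\Delta.$$
We may assume that $\Psi_T(u)<Q^2$. By the Cauchy–Schwarz inequality,
$$Q\sqrt{Q^2+\|u\|^2}\ge Q\sqrt{Q^2-\|c\|^2}+\sum_jc_j|u_j|.$$
Therefore
$$\sqrt{Q^2+\|u\|^2}-L\|u\|_1\ge\sqrt{Q^2-\|c\|^2}-\Delta/Q\ge\sqrt{Q^2-\|c\|^2-2\Delta}.\qquad□$$

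**Theorem 4.4.** *Assume (8) and $\liminf K>K_r$. Fix $\gamma$ with $\mu<\gamma<\mu\sqrt{\liminf K/K_r}$, and let $\tau=\gamma N$, $\lambda\to0$ and $\varepsilon\to0$. Then the following holds with probability tending to one. For every flat $v$, every $\varepsilon$-close $z^*$, and all data $d=\mathsf Bz^*+e$ with $\|e\|\le\varepsilon\|\mathsf Bv\|$, every critical point $z$ of $F$ satisfies*
$$\|z-z^*\|=o(\|v\|).$$
*In particular, this bound holds for all accumulation points of IAS, from any initial point.*

**Proof:** We work on the event of Lemma 4.1. Changing the signs of columns if necessary, assume that $v_j=\tau$ on $S$. Write $D=\|v\|$, so that $D^2=\gamma Ns\tau$. With $y=(d-\mathsf Bz)/\lambda$, criticality reads $\mathsf B^{\mathsf T}y=f'(z)$, componentwise.

*Step 1: Splitting the error.* By Lemma 2.1,
$$\|\mathsf B^{\mathsf T}y\|^2\le\sum_jz_jf'(z_j)=\langle y,d\rangle-\lambda\|y\|^2\le\|z^*\|_1+\|y\|\|e\| .$$
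Together with Lemma 4.1(i) and (ii), this gives
$$\|y\|^2=O(D^2/N),\qquad\sum_jz_jf'(z_j)=O(D^2/N). \tag{11}$$

Let $\chi(t)=t-f'(t)=t(1-1/w(t))$. For $j\in S$, let $\bar z_j$ be the point of $[0,\tau]$ nearest to $\chi(z_j)$, and let $\bar z_j=0$ otherwise. Define the missing part $q$ and the spurious part $u$ by
$$q=v-\bar z,\qquad u=(\chi(z)-\bar z)+(v-z^*).$$
Then $\|q\|\le D$ and $z-z^*=u-q+\mathsf B^{\mathsf T}y$. By (11), it suffices to show that $\|q\|$ and $\|u\|$ are $o(D)$.

We have $\mathsf B(q-u)=(\lambda\mathsf I+\mathsf B\mathsf B^{\mathsf T})y-e$, so
$$\|\mathsf B(q-u)-y\|=o(D/\sqrt N). \tag{12}$$
By Lemma 4.1(ii) and (11), it follows that $\|\mathsf Bq\|$ and $\|\mathsf Bu\|$ are $O(D/\sqrt N)$.

Since $q_j(\chi(z_j)-\bar z_j)\le0$, we have $\langle q,u\rangle\le\tau\|v-z^*\|_1=o(D^2)$. Also, $\Lambda\|q\|_1\le\Lambda\sqrt sD=o(D)$. Lemma 4.1(iii) then gives, for $k=1,2$ and some $\Lambda'\sim\Lambda$,
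$$\sqrt{\|q\|^2+\|ku\|^2}-\Lambda'\|ku\|_1\le\sqrt N\|\mathsf B(q-ku)\|+o(D). \tag{13}$$

*Step 2: The cost of the spurious part.* Let $H=H(1/N)$ and $T=NH-1$, so that $T\sim NH=o(N)$. We claim that, for all $t$,
$$\psi_T(2\chi(t))\le4N\chi(t)f'(t)+o(N)\,tf'(t). \tag{14}$$
By symmetry, take $t\ge0$. Since $\chi$ is increasing, the left side is the maximum of $4\chi(t')(T-\chi(t'))$ over $0\le t'\le t$.

If $t\le\rho$, this is at most $4T\chi(t)=O(T)\,tf'(t)$, because $\chi(t)=O(t^3)$. Let $t>\rho$, and note that $\chi f'=tf'(1-1/w)$ is increasing. For $t'\ge\rho$, the definition of $H$ gives $T-\chi(t')\le NH-t'\le Nf'(t')$. For $t'<\rho$, we have $\chi(t')T\le N\chi(\rho)f'(\rho)$. In both cases $\chi(t')(T-\chi(t'))\le N\chi(t)f'(t)$, which proves (14).

Sum (14) over $j\notin S$, where $u_j=\chi(z_j)$, and use (11). The indices in $S$ contribute at most $sT^2=o(D^2)$ to $\Psi_T(2u)$. For these indices $(\chi(z_j)-\bar z_j)f'(z_j)\ge0$, so $\sum_{j\in S}u_jf'(z_j)\ge-\|v-z^*\|_1$. Altogether,
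$$\Psi_T(2u)\le4N\langle\mathsf Bu,y\rangle+o(D^2). \tag{15}$$

*Step 3: Use of the threshold.* By (12), (15) and Lemma 4.1(ii),
$$N\|\mathsf B(q-2u)\|^2=N\|\mathsf Bq\|^2-4N\langle\mathsf Bu,\mathsf B(q-u)\rangle\le\|q\|^2-\Psi_T(2u)+o(D^2).$$
On the other hand, (13) with $k=2$ and Lemma 4.3 give
$$N\|\mathsf B(q-2u)\|^2\ge\|q\|^2-\Psi_{\Lambda'\|q\|}(2u)-o(D^2).$$
By (9) and the choice of $\gamma$,
$$\limsup\frac{\Lambda'D}T=\limsup\frac{\gamma\Lambda\sqrt s}H<1 .$$
The second inequality in (10) now forces
$$\Psi_T(2u)=o(D^2). \tag{16}$$

*Step 4: Conclusion.* We use (10), (16) and $\Lambda D=O(T)$. The entries with $2|u_j|\le T$ contribute $o(D)$ to $\Lambda\|u\|_1$. There are $o(\Lambda^{-2})$ other entries, and by the Cauchy–Schwarz inequality they contribute $o(1)\|u\|$. Thus (13) with $k=1$, together with (11) and (12), gives
$$\|q\|^2+\|u\|^2\le N\|y\|^2+o(D^2).$$
By (12) and (15),
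$$N\|y\|^2\le N\langle\mathsf Bq,y\rangle+o(D^2)=N\sum_{j\in S}q_jf'(z_j)+o(D^2).$$

If $z_j>\sqrt\tau$, then $q_jf'(z_j)=o(\tau)$. Otherwise $\tau-\sqrt\tau\le q_j\le\tau$, and $q_jf'(z_j)\le\mu q_j\le\mu q_j^2/\tau+\sqrt\tau$. Hence
$$\|q\|^2+\|u\|^2\le\frac\mu\gamma\|q\|^2+o(D^2).$$
Since $\gamma>\mu$, the proof is complete. □

Theorem 4.2 holds for each fixed $\varepsilon$, and hence also when $\varepsilon\to0$ slowly enough. The two theorems therefore concern the same class of signals, and the constant $K_r$ is sharp.

**Remark 4.5.** The MAP estimate itself remains accurate across the transition. Assume (8) and $\liminf K>0$. Let $e=0$, $\lambda,\varepsilon\to0$ and $\tau=\gamma N$ with fixed $\gamma>\mu$. Because $f$ grows sublinearly, a global minimizer satisfies $\sum_jz_jf'(z_j)\le2F(z^*)=o(s\tau)$, so $\|y\|=o(D/\sqrt N)$. Then (15) gives (16) directly, and Step 4 applies unchanged. For these parameters, the false modes below the threshold are therefore not global minimizers.

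### 4.3. Special hyperpriors

The parameters in Theorem 4.4 can be realized within the Bayesian model. Let the entries of $\mathsf A$ have variance $\alpha^2$, and let the spikes have physical size $x_0$. The ratio of signal power to noise power is then $\mathcal R=s\alpha^2x_0^2$. For a given $\beta$, the requirement $\tau=\gamma N$ determines $\vartheta$, and
$$\lambda=\frac{2|\eta|\gamma^2sN}{m\mathcal R}.$$
If $\mathcal R\to\infty$, the relative noise vanishes with probability tending to one. For $r<0$, we have $sN/m=1/(K\log N)$, so any fixed $\beta$ gives $\lambda\to0$. For $0<r<1$, it suffices to take $\eta$ small enough.

For the inverse gamma hyperprior, $r=-1$, we have $f(t)=\frac12\log(1+t^2)$ and $K_{-1}=1/8$. At the transition $\log N\sim\frac12\log(n/s)$, so it occurs at
$$m\sim\tfrac14\sqrt{sn\log(n/s)} .$$
For $r=1/2$, the other non-convex value used in the examples of [2], we have $K_{1/2}=3\sqrt3/32$, and the transition occurs at
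$$m\sim(3n/256)^{1/3}\big(s\log(n/s)\big)^{2/3}.$$
As $r\to1$, the constant $K_r$ tends to $2$. The equation $K=K_r$ then formally becomes $m=2s\log(n/m)$, the weak threshold of Donoho and Tanner for $\ell^1$ minimization [7].

## 5. Conclusions

For every fixed $r<1$ in the locally convex range, excluding false modes requires a number of data polynomial in $n$, whatever the forward map and the remaining hyperparameters. For Gaussian forward maps and nearly equal spikes, in the regime (8), the required number is determined to leading order. At that number, the worst relative error of a mode drops from asymptotically at least one to zero under suitable tuning. Below it, a recovery guarantee for IAS must use information about the initial point or change the hyperprior along the way, which supports the approach taken in [1].

The bound for arbitrary forward maps and the Gaussian threshold differ by a logarithmic factor. Whether a specially designed forward map can gain this factor remains open, as does the sharp constant for spikes of substantially different sizes.
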